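# Distributed Linear Programming and Linear Models with $\widetilde{\mathcal O}(d^{4/3})$ Bits per Worker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressors that adapt to the geometry of the data can reduce the cost of distributed training. However, describing this geometry takes $d^2$ numbers per worker, and the resulting guarantees still depend on a condition number. We study the cost of training linear models, and of linear programming, without any conditioning assumption. For $n$ workers holding $\mathcal O(d)$ constraints each in dimension $d$, we give a protocol that communicates
$$\widetilde{\mathcal O}(nd^{4/3})+2^{\mathcal O(d^{1/3})}\operatorname{poly}(L)$$
bits in both directions combined. Here $L$ is the bit precision, and $\widetilde{\mathcal O}$ hides no dependence on $n$. The best published cost per worker is $\widetilde{\mathcal O}(d^{3/2})$, obtained with an interior point method. Our protocol improves on it once $n$ is polynomially large, and reaches the exponent $4/3$ once $n$ is subexponentially large. The main observation is that, in suitable coordinates, almost every constraint can be decoded from a sketch of $\widetilde{\mathcal O}(d^{1/3})$ numbers to within $d^{-1/6}$. The coordinates come from the recent $MM^*$ estimate for non-symmetric convex bodies, and they are never communicated.

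## 1 Introduction

When data are spread over many devices, the cost of training is governed by the number of bits each device must send and receive.

**1.1. Distributed training.** Consider the problem
$$\min_{x\in\mathbb R^d} f(x)+R(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where worker $i$ holds $f_i$ and the server holds $R$. For a linear model, $f_i$ is an average of $N$ losses $\phi_j(a_j^\top x)$. We take $R$ to be the indicator of a convex set $K$.

In the interpolation regime, one point minimizes all the losses. Their sublevel sets are slabs, so (1) reduces to
$$\text{find } x\in K\ \text{ such that }\ a_j^\top x\le b_j\ \text{ for all } j\in[M],\qquad M=nN.\tag{2}$$
We call a pair $(a_j,b_j)$ a *row*. Linear programming, hard-margin classification and minimization of the largest loss also reduce to (2), by bisection.

**1.2. From smoothness matrices to condition-free bounds.** Safaryan et al. (2021) and Wang et al. (2022) adapt sparsification and quantization to local smoothness matrices. Their methods begin by sending these matrices, in general $nd^2$ numbers. They then run for a number of iterations proportional to a condition number.

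Another line of work, going back to Tsitsiklis and Luo (1987), allows only logarithmic dependence on conditioning. Vempala et al. (2020) solve convex programs with $\widetilde{\mathcal O}(nd^2)$ bits by cutting planes. Assadi et al. (2019) give a distributed version of the sampling algorithm of Clarkson (1995), with $\widetilde{\mathcal O}(d)$ broadcasts.

The closest work is that of Ghadiri et al. (2024). They obtain $\widetilde{\mathcal O}(nd+d^2)$ bits for least squares, and $\widetilde{\mathcal O}(nd^{3/2}+d^2)$ bits for linear programs in the standard form dual to (2). The latter bound reflects the $\sqrt d$ iterations of an interior point method, each of which sends a vector to every worker.

**Table 1.** Total communication for $N=\mathcal O(d)$, up to factors polynomial in the bit precision and logarithmic in conditioning.

| Method | Bits per worker | Additional bits |
|---|---|---|
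| Sending all rows, or all smoothness matrices | $d^2$ | none |
| Cutting planes (Vempala et al., 2020) | $d^2$ | none |
| Interior point method (Ghadiri et al., 2024) | $d^{3/2}$ | $d^2$ |
| **Theorem 1**, any $1\le r\le d^{1/3}$ | $d\,(d^2/r)^{1/5}$ | $4^r\operatorname{poly}(d)$ |
| **Theorem 1**, $r=\lfloor d^{1/3}\rfloor$ | $\boldsymbol{d^{4/3}}$ | $2^{\mathcal O(d^{1/3})}$ |

*How small can the cost per worker become as the number of workers grows, if the data may be arbitrarily heterogeneous and ill-conditioned?*

## 2 Summary of Contributions

**2.1. The exponent $4/3$.** We solve (2), and hence (1) in the interpolation regime, with $\widetilde{\mathcal O}(d^{4/3})$ bits per worker on average when $N=\mathcal O(d)$ and $n$ is large. The guarantee holds for every input.

**2.2. Compressing rows with a codebook.** Suppose that a typical Gaussian point violates a fraction of the rows well below $2^{-r}$. We show that almost all rows then lie within $\mathcal O(r^{-1/2})$ of a random sample of about $4^r$ rows (Lemma 1). A sketch of length $m\gtrsim r$ identifies a nearby sample row, and a second sketch handles the remainder. Inner products are thus estimated with relative error $1/\sqrt{rm}$, in place of the usual $1/\sqrt m$ (Lemma 2).

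**2.3. A stable center that renews the geometry.** We define a center of a convex body that moves a total distance $\widetilde{\mathcal O}(d)$ as the body is cut (Lemma 3). Any average of such centers comes with a new Gaussian geometry, whose quality does not depend on that of the old one (Lemma 4). The construction can therefore be iterated to high accuracy.

**2.4. Averaging.** The server checks $k$ centers against all rows. Each row is significantly violated by at most one of them, so averaging divides its violation by $k$. Between broadcasts the center moves about $d/k$, and the sketch has to satisfy
$$\frac{d/k}{\sqrt{rm}}\lesssim k .$$
The choice $r=m=k=d^{1/3}$ gives the result.

## 3 Communication Model and Main Results

Each worker has a private two-way channel to the server. Every bit is counted, so broadcasting one bit costs $n$. Local computation is unrestricted.

**Assumption 1.** Let $L\ge\log_2(4d)$ be an integer and let $\varepsilon=2^{-L}$. The server holds a nonempty compact convex set $K$ inside the ball of radius $2^L$ about the origin. Each worker holds $N$ rows with integer entries and $\|a_j\|,|b_j|\le2^L$.

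A protocol *solves* (2) if the server does one of the following:

- it outputs $x$ with $\operatorname{dist}(x,K)\le\varepsilon$ and $a_j^\top x\le b_j+\varepsilon$ for all $j$;
- it correctly declares (2) infeasible.

Throughout, $\widetilde{\mathcal O}$ hides only factors polynomial in $L$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Theorem 1.** *Let Assumption 1 hold and let $1\le r\le d^{1/3}$ be an integer. There is a protocol that solves (2) with probability at least $1-L^{-2}$ and communicates*
$$\widetilde{\mathcal O}\big(n(d+N)(d^2/r)^{1/5}\big)+4^r\operatorname{poly}(d,L)$$
*bits. In particular, if $N=\mathcal O(d)$ and $n\ge(dL)^C$, the total cost is*
$$n\cdot\widetilde{\mathcal O}\Big(d^{4/3}+\frac{d^{7/5}}{(\log n)^{1/5}}\Big).$$

**Corollary 1.** *Suppose that row $j$ carries a convex $2^L$-Lipschitz loss $\phi_j$ with $|\phi_j(0)|\le2^L$, known only to its worker. With the same cost, and with probability at least $0.9$, the server can find $x$ such that*
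$$\operatorname{dist}(x,K)\le\varepsilon,\qquad \max_j\phi_j(a_j^\top x)\le\min_{y\in K}\max_j\phi_j(a_j^\top y)+\varepsilon .$$
*If the losses are nonnegative and vanish at a common point of $K$, then $f(x)\le\varepsilon$ in (1).*

Neither smoothness nor strong convexity is required.

## 4 Geometry-Aware Sketching

Fix the parameters
$$k=\lceil(d^2/r)^{1/5}\rceil\ge r,\qquad \delta=c\,d^{-3}L^{-4},\qquad \eta=2^{-r}\delta/100 .$$
Below, $g$ is a standard Gaussian vector. The width of a compact set $Q$ is
$$w(Q)=\mathbb E\max_{x,y\in Q}g^\top(x-y).$$

**4.1. Regions and states.** Put $\tilde b_j=b_j+\varepsilon/2$ and $H_j=\{x:a_j^\top x\le\tilde b_j\}$. Let $K^+$ be the closed $\varepsilon/2$-neighborhood of $K$, and let $P^*=K^+\cap\bigcap_jH_j$. If (2) is feasible, then $P^*$ contains a ball of radius $4^{-L}/2$.

As in Clarkson's algorithm, the server first downloads a uniform random sample $S$ of rows. Apply the $\eta$-net theorem of Haussler and Welzl (1987) to halfspaces in $\mathbb R^{d+1}$. For $|S|=\mathcal O(\frac d\eta\log\frac{dL}\eta)$, it gives the following property with probability at least $1-L^{-2}/3$.

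> **(N)** Every $(x,\sigma)\in\mathbb R^{d+1}$ that satisfies $a_j^\top x\le\tilde b_j+\sigma$ for all $j\in S$ satisfies this inequality for all but $\eta M$ indices $j\in[M]$.

A *region* is a compact convex set $P$ with $P^*\subseteq P\subseteq K^+\cap\bigcap_{j\in S}H_j$. It is *large* if its volume is at least that of a ball of radius $4^{-L}/2$. A region that is not large certifies infeasibility.

Let $W=\widetilde{\mathcal O}(d)$ be the number specified in Appendix C.1. It depends only on $d$ and $L$, and $W\ge d$.

**Definition 1 (State).** A state $(z,\sigma,\mathbf T,P)$ consists of $z\in K^+$, $\sigma>0$, an invertible matrix $\mathbf T$ with $\|\mathbf T\|\le2^{L+3}$, and a large region $P$. All slacks $s_j=\tilde b_j+\sigma-a_j^\top z$ must be positive, and we require
$$\Pr\big[a_j^\top\mathbf Tg\le s_j\ \text{ for all } j\in S\big]\ge0.9,\qquad w(\mathbf T^{-1}P)\le W.\tag{3}$$

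The matrix $\mathbf T$ plays the role of a smoothness matrix, but only the server knows it. Given a state, define the normalized rows and violations
$$u_j=\frac{\mathbf T^\top a_j}{s_j},\qquad v_j(x)=\frac{a_j^\top x-\tilde b_j}{s_j}.$$
They are related by
$$v_j(x)=v_j(y)+u_j^\top\mathbf T^{-1}(x-y).\tag{4}$$

**4.2. Almost all rows are clustered.** Let $\rho=C/\sqrt r$ for a sufficiently large $C$. Call $j$ *popular* if at least $4^{-r}\delta M/100$ indices $j'$ satisfy $\|u_j-u_{j'}\|\le\rho$.

**Lemma 1.** *If (N) holds, then in every state at most $\delta M$ indices are unpopular.*

**4.3. The compressor.** The server downloads a fresh uniform sample of $\lceil100\cdot4^r\delta^{-1}\ln(1/\delta)\rceil$ rows. Their normalized vectors form the *codebook*. It also draws independent $m\times d$ matrices $\mathbf G,\mathbf G'$ with i.i.d. $\mathcal N(0,1/m)$ entries, and learns $\mathbf Gu_j$ and $\mathbf G'u_j$ for all $j$ as described in Section 6.2.

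Let $\hat u_j$ be a codeword minimizing $\|\mathbf G(u_j-\hat u_j)\|$. If this minimum exceeds $2\rho$, row $j$ is *rejected* and downloaded in full. Otherwise the server estimates $u_j^\top h$, for any $h\in\mathbb R^d$, by
$$e_j(h)=\hat u_j^\top h+\big\langle\mathbf G'(u_j-\hat u_j),\mathbf G'h\big\rangle .$$

**Lemma 2.** *Fix a state, suppose that (N) holds, and let $m\ge C(r+\log\frac1\delta)$. The expected number of rejected rows is at most $3\delta M$. For every fixed $j$ and $h$, with probability at least $1-2\delta$, either row $j$ is rejected or*
$$|e_j(h)-u_j^\top h|\le C\|h\|\sqrt{\frac{\log(1/\delta)}{rm}} .$$

The second assertion covers unpopular rows too. This matters because the rows that determine the solution may all be atypical.

## 5 A Stable Center

Fix a state. Put $\tau=d/(100W)$ and $\theta=\tau\mathbf T^{-\top}g$. For a large region $Q\subseteq P$, let $\mu_{Q,g}$ be the probability measure on $Q$ with density proportional to $e^{\theta^\top x}$. Define
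$$\operatorname{cen}(Q)=\mathbb E_g\int x\,d\mu_{Q,g}(x)\in Q,\qquad \Phi(Q)=\mathbb E_g\log\int_Qe^{\theta^\top x}dx .$$

As $\tau$ varies, this point interpolates between the centroid and a Steiner point. The movement bound below adapts the use of the Steiner point for chasing nested bodies by Bubeck et al. (2020). Exponential tilts of convex bodies also underlie the entropic barrier of Bubeck and Eldan (2015).

**Lemma 3 (Stability).** *Let $Q'\subseteq Q\subseteq P$ be large regions, and let $\Delta=\Phi(Q)-\Phi(Q')$. Then:*

1. $0\le\Delta\le CdL$;
2. $\|\mathbf T^{-1}(\operatorname{cen}(Q)-\operatorname{cen}(Q'))\|\le\widetilde{\mathcal O}(\Delta+1)$;
3. *if $Q'$ lies in a closed halfspace that excludes $\operatorname{cen}(Q)$, then $\Delta\ge1/(20d)$.*

**Lemma 4 (Renewal).** *Let $Q_1,\dots,Q_k\subseteq P$ be regions containing a large region $P'$, and let $\bar x=\frac1k\sum_t\operatorname{cen}(Q_t)$. There is an invertible matrix $\mathbf U$ such that*
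$$\mathbb E\operatorname{dist}(\bar x+\mathbf Ug,P)\le2^{-20L},\qquad w(\mathbf U^{-1}P')\le W/2,\qquad\|\mathbf U\|\le2^{L+3}.$$

## 6 The Method

**6.1. One phase.** We first describe a phase as though the server knew every row. Whenever $Q$ ceases to be large, the server stops and declares infeasibility.

> **Algorithm 1: One phase**
>
> **Input:** a state $(z,\sigma,\mathbf T,P)$.
>
> 1. Set $Q=Q_{\rm ref}=P$, $y=\operatorname{cen}(P)$ and $t=0$.
> 2. While $t<k$:
>    - Set $x=\operatorname{cen}(Q)$.
>    - *Refresh.* If $\Phi(Q_{\rm ref})-\Phi(Q)>d/k$, set $Q_{\rm ref}=Q$ and $y=x$.
>    - *Cut.* If $v_j(x)>k/4$ for some $j$, intersect $Q$ with $H_j$ for the smallest such $j$.
>    - *Record.* If there is no such $j$, increase $t$ by one and set $x_t=x$. Then intersect $Q$ with every $H_j$ for which $v_j(x)>1/4$.
> 3. Set $\bar x=\frac1k\sum_tx_t$, and take $\mathbf U$ from Lemma 4 with $P'=Q$.
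>
> **Output:** $\big(\frac{z+\bar x}2,\frac\sigma2,\frac{\mathbf U}2,Q\big)$.

**Lemma 5.** *A phase has $\mathcal O(d^2L)$ iterations and $\mathcal O(kL)$ refreshes. Suppose that all $s_j\ge2^{-16L}$ and that the phase does not declare infeasibility. Then its output is a state, with slacks $s_j'\ge s_j/4$.*

**6.2. Distributed implementation.** To *probe* a point $p$, the server broadcasts it, and each worker returns $a_j^\top p-b_j$ for its rows. At precision $2^{-CL}$, a probe costs $\mathcal O(n(d+N)L)$ bits.

Probing $z$ reveals all slacks. Probing $z+\mathbf Tq$ then reveals all inner products $u_j^\top q$. Hence $2m+1$ probes provide both sketches.

The server also probes every reference point $y$ and every recorded point $x_t$. The far more numerous cuts need no probes, because the server finds their rows from (4) and Lemma 2. Appendix D shows that $m=\widetilde{\mathcal O}(k)$ and $8L$ phases suffice.

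## References

- M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.
- S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
- P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint, 2025.
- S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
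- D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *IMRN*, 2015.
- M. Safaryan, F. Hanzely and P. Richtárik. Smoothness matrices beat smoothness constants: better communication compression techniques for distributed optimization. *NeurIPS*, 2021.
- J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- B. Wang, M. Safaryan and P. Richtárik. Theoretically better and numerically faster distributed optimization with smoothness-aware quantization techniques. *NeurIPS*, 2022.

# Appendix

## A Conclusions and Limitations

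**A.1. Technical contributions.** The protocol accesses the constraint matrix through $\widetilde{\mathcal O}(d^{1/3})$ matrix–vector products. Apart from samples whose size is independent of $n$, it reads only a small fraction of the rows.

The new ingredients are the decoding of rows from a sampled codebook and a center that is both stable and central. Averaging plays a role similar to that of ball acceleration in Carmon et al. (2021): it reduces the number of full passes over the data.

**A.2. Limitations.**

- The exponent $4/3$ is reached only when $\log n\gtrsim d^{1/3}$. We do not know whether it can be attained with a polynomial additional term.
- The cost grows with $N$ once $N\gg d$. The bound of Ghadiri et al. (2024) is better when $N\gg d^{7/6}$, or when there are few workers.
- We do not prove a matching lower bound.
- We bound communication only. We make no claim about the server's running time or about practical performance.

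## B Proofs for Section 4: Geometry-Aware Sketching

We use the following standard Gaussian facts (Ledoux and Talagrand, 1991).

- *Sudakov minoration.* If $q$ vectors $u$ are pairwise at distance at least $\rho$, then $\mathbb E\max_uu^\top g\ge c\rho\sqrt{\log q}$.
- *Seminorms.* The median, mean and $L_2$ norm of a seminorm of $g$ agree up to absolute constants.
- *Concentration.* An $\ell$-Lipschitz function of $g$ exceeds its mean by $\ell t$ with probability at most $e^{-t^2/2}$.
- *Contraction.* If $\|\mathbf B\|\le1$, then $w(\mathbf BQ)\le w(Q)$.

### B.1 Proof of Lemma 1

Apply (N) to the point $(z+\mathbf Tg,\sigma)$. By (3), with probability at least $0.9$, at most $\eta M$ indices satisfy $u_j^\top g>1$.

Suppose that more than $\delta M$ indices are unpopular. Draw $2^r$ of them independently and uniformly. Two given draws lie within distance $\rho$ with probability at most $4^{-r}/100$. Hence all drawn vectors are $\rho$-separated with probability at least $0.99$.

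Over both the draw and $g$, all drawn vectors satisfy $u^\top g\le1$ with probability at least $0.9-2^r\eta/\delta=0.89$. There is therefore a fixed $\rho$-separated set $F$ of $2^r$ vectors with
$$\Pr\big[\max_{u\in F}u^\top g\le1\big]\ge0.88 .$$
By the symmetry of $g$, we have $\max_{u\in F}|u^\top g|\le1$ with probability at least $0.76$. The mean of this seminorm is thus at most an absolute constant.

Sudakov minoration bounds the same mean from below by $c\rho\sqrt r$. This is a contradiction when the constant in $\rho$ is large enough. ∎

### B.2 Proof of Lemma 2

Fix $j$. The logarithm of the codebook size is $\mathcal O(r+\log\frac1\delta)$. By chi-square tail bounds and a union bound, with probability at least $1-\delta$, every codeword $u$ satisfies
$$\tfrac12\|u_j-u\|\le\|\mathbf G(u_j-u)\|\le\tfrac32\|u_j-u\|.\tag{5}$$

If $j$ is popular, some codeword lies within $\rho$ of $u_j$ with probability at least $1-\delta$. A popular row is therefore rejected with probability at most $2\delta$. Together with Lemma 1, this proves the first assertion.

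Now let $j$ be arbitrary. If (5) holds and $j$ is not rejected, then $q=u_j-\hat u_j$ satisfies $\|q\|\le4\rho$. Moreover,
$$e_j(h)-u_j^\top h=\langle\mathbf G'q,\mathbf G'h\rangle-q^\top h .$$
The vector $q$ is independent of $\mathbf G'$. Given $q$, the right side is an average of $m$ independent centered variables with subexponential norm $\mathcal O(\|q\|\|h\|)$. Bernstein's inequality bounds its absolute value by $C\|q\|\|h\|\sqrt{\log(1/\delta)/m}$ with probability at least $1-\delta$. ∎

## C Proofs for Section 5: A Stable Center

### C.1 The $MM^*$ estimate

For a convex body $\mathcal C$ with the origin in its interior, write $\|x\|_{\mathcal C}=\inf\{t>0:x\in t\mathcal C\}$. We use the following theorem, which does not assume symmetry. Its first inequality is due to Bizeul and Klartag (2025), and its second to Milman (2015).

**Fact.** *There is an absolute constant $C_0\ge1$ with the following property. If the uniform distribution on a convex body $\mathcal C\subset\mathbb R^D$, $D\ge2$, has mean zero and identity covariance, then*
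$$\mathbb E\|g\|_{\mathcal C}\le\beta_D,\qquad w(\mathcal C)\le\beta_DD,\qquad\text{where }\ \beta_D=C_0(\log_2D)^{C_0}.$$

Set $\lambda=C\sqrt L$ for a sufficiently large $C$, and define
$$W_0=2d\lambda\beta_{2d}^2,\qquad W=3W_0 .$$

### C.2 A mixture representation

Let $\omega=\max_{x,y\in P}\theta^\top(x-y)$. By (3) and the choice of $\tau$, we have $\mathbb E\omega\le d/100$. Since $\omega$ is a seminorm of $g$, also $\|\omega\|_{L_2}\le Cd$.

Fix a large region $Q\subseteq P$. Draw $g$ and then $X\sim\mu_{Q,g}$, so that $\mathbb EX=\operatorname{cen}(Q)$. Let $\Gamma$ be an independent Gamma variable with shape $d+1$ and scale $1$, and put $\xi=\theta^\top X-\Gamma$.

Given $g$, the pair $(X,\xi)$ has density proportional to
$$e^{\xi}(\theta^\top x-\xi)_+^d\,\mathbf 1_Q(x).$$
Hence, given $(g,\xi)$, the vector $X$ is distributed as the first component of a uniform point in the convex body
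$$\mathcal C_{g,\xi}=\{(x,x')\in Q\times\mathbb R^d:\ \|x'\|\le\theta^\top x-\xi\}\subset\mathbb R^{2d}.$$

Call $(g,\xi)$ *good* if $\xi<\min_{x\in Q}\theta^\top x$. In that case $\mathcal C_{g,\xi}$ projects onto all of $Q$.

The pair is good whenever $\Gamma>\omega$. Markov's inequality gives $\Pr[\omega>d/10]\le0.1$, and the Chernoff bound gives $\Pr[\Gamma\le d/10]\le(e/10)^{d+1}<0.1$. Therefore
$$\Pr[\text{good}]\ge0.8.\tag{6}$$

### C.3 Proof of Lemma 3

Let $\psi(g)=-\log\mu_{Q,g}(Q')\ge0$, so that $\Delta=\mathbb E\psi$.

*Part 1.* Since $Q'$ is large,
$$\psi\le\log\frac{\operatorname{vol}Q}{\operatorname{vol}Q'}+\omega\le CdL+\omega .$$
Thus $0\le\Delta\le\|\psi\|_{L_2}\le CdL$.

*Part 2.* The gradient in $g$ of $\log\int_Qe^{\theta^\top x}dx$ equals $\tau\mathbf T^{-1}\int x\,d\mu_{Q,g}$, which is bounded. Gaussian integration by parts gives
$$\tau\mathbf T^{-1}\big(\operatorname{cen}(Q)-\operatorname{cen}(Q')\big)=\mathbb E[g\,\psi(g)].$$
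Since $\psi\ge0$, every unit vector $e$ and every $t>0$ satisfy
$$\big|\mathbb E[(e^\top g)\psi]\big|\le t\Delta+\|\psi\|_{L_2}\Big(\mathbb E\big[(e^\top g)^2\mathbf 1_{|e^\top g|>t}\big]\Big)^{1/2}.$$
For $t=C\sqrt{\log(dL)}$, the last term is at most $1$. Finally, $1/\tau=\widetilde{\mathcal O}(1)$.

*Part 3.* Choose a unit vector $a$ such that $a^\top x<a^\top\operatorname{cen}(Q)$ on $Q'$. Let $\ell$ be the length of the interval $a^\top Q$, and put $Y=a^\top(X-\operatorname{cen}(Q))$.

If a convex body in $\mathbb R^D$ has extent $\ell$ in some direction, its uniform marginal in that direction has density at most $D/\ell$. Indeed, the body contains the two cones over any section with apexes at its extreme points in that direction.

Given a good pair, $Y$ therefore has density at most $2d/\ell$, and so the conditional mean of $|Y|$ is at least $\ell/(8d)$. By (6), $\mathbb E|Y|\ge\ell/(10d)$. Since $\mathbb EY=0$ and $Y\le\ell$,
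$$\Delta\ge\mathbb E\,\mu_{Q,g}(Q\setminus Q')\ge\Pr[Y\ge0]\ge\frac{\mathbb E|Y|}{2\ell}\ge\frac1{20d}.\qquad∎$$

### C.4 Proof of Lemma 4

Choose $t\in[k]$ uniformly and apply the representation of C.2 to $Q_t$. Let $\zeta$ denote the resulting triple $(t,g,\xi)$, conditioned on being good. Write $\mathcal C_\zeta$ for its body, and $x_\zeta$ for the first component of the centroid of $\mathcal C_\zeta$. By (6),
$$\bar x=p\,\mathbb Ex_\zeta+(1-p)x^\circ\qquad\text{for some } p\ge0.8 \text{ and } x^\circ\in P.\tag{7}$$
In the rest of this proof, $g$ denotes a fresh Gaussian vector.

*Step 1: a matrix for each component.* Let $\mathcal C$ be $\mathcal C_\zeta$ translated to have centroid zero, and let $\boldsymbol\Sigma$ be its covariance. Put $\mathbf V=\boldsymbol\Sigma^{1/2}/(\lambda\beta_{2d})$. The Fact gives
$$\mathbb E\|\mathbf Vg\|_{\mathcal C}\le1/\lambda,\qquad w(\mathbf V^{-1}\mathcal C)\le W_0 .$$

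The function $g\mapsto\|\mathbf Vg\|_{\mathcal C}$ is a nonnegative supremum of linear forms $q^\top g$. Each of these forms satisfies $\|q\|/\sqrt{2\pi}=\mathbb E(q^\top g)_+\le1/\lambda$. So the function is $(\sqrt{2\pi}/\lambda)$-Lipschitz, and concentration gives $\Pr[\mathbf Vg\notin\mathcal C]\le e^{-c\lambda^2}$.

Let $\pi$ be the projection onto the first $d$ coordinates, and set $\mathbf T_\zeta=(\pi\mathbf V\mathbf V^\top\pi^\top)^{1/2}$. Then $\mathbf T_\zeta g$ has the law of $\pi\mathbf Vg$. Its mean norm is at most $\operatorname{diam}P\le2^{L+2}$, so its $L_2$ norm is $\mathcal O(2^L)$. Moreover, $x_\zeta+\mathbf T_\zeta g\in P$ except with probability $e^{-c\lambda^2}$. By Cauchy–Schwarz and the choice of $\lambda$,
$$\mathbb E_g\operatorname{dist}(x_\zeta+\mathbf T_\zeta g,P)\le2^{-20L}.\tag{8}$$

The matrix $\mathbf T_\zeta^{-1}\pi\mathbf V$ has orthonormal rows, and $\pi\mathcal C_\zeta=Q_t\supseteq P'$. By contraction,
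$$w(\mathbf T_\zeta^{-1}P')\le W_0.\tag{9}$$

The matrices $\mathbf T_\zeta$ are uniformly bounded. So are their inverses, by (9) and because $P'$ has interior.

*Step 2: averaging the matrices.* We choose coordinates in which the Gaussians $\mathbf T_\zeta g$ have a standard Gaussian as their barycenter, in the sense of Agueh and Carlier (2011).

For an invertible matrix $\mathbf A$, let $\mathbf B_\zeta=(\mathbf A\mathbf T_\zeta\mathbf T_\zeta^\top\mathbf A^\top)^{1/2}$. The function $\mathbf A\mapsto\mathbb E\operatorname{tr}\mathbf B_\zeta$ is continuous and coercive, so it has a minimizer on $\{\det\mathbf A=1\}$.

Perturb the minimizer to $e^{s\mathbf H}\mathbf A$, with $\mathbf H$ symmetric and traceless. The derivative at $s=0$ is $\operatorname{tr}(\mathbf H\,\mathbb E\mathbf B_\zeta)$, and it must vanish. Hence $\mathbb E\mathbf B_\zeta$ is a multiple of the identity. Rescale $\mathbf A$ so that
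$$\mathbb E\mathbf B_\zeta=\mathbf I .$$

By polar decomposition, $\mathbf A^{-1}\mathbf B_\zeta$ equals $\mathbf T_\zeta$ times an orthogonal matrix on the right. Thus (8) and (9) also hold with $\mathbf A^{-1}\mathbf B_\zeta$ in place of $\mathbf T_\zeta$.

Use the same $g$ for every $\zeta$ and average. Convexity of the distance to $P$ gives
$$\mathbb E_g\operatorname{dist}(\mathbb Ex_\zeta+\mathbf A^{-1}g,P)\le2^{-20L}.\tag{10}$$

Next let $\mathbf D=\mathbb E\mathbf B_\zeta^{-1}$. Since $\mathbf B_\zeta^{-1}\succeq2\mathbf I-\mathbf B_\zeta$, we have $\mathbf D\succeq\mathbf I$, so $\mathbf D^{-1}$ is a contraction. The width $w(\mathbf B\mathbf AP')$ is a convex function of $\mathbf B$. Therefore
$$w(\mathbf AP')\le w(\mathbf D\mathbf AP')\le\mathbb E\,w(\mathbf B_\zeta^{-1}\mathbf AP')\le W_0.\tag{11}$$

*Step 3: conclusion.* Take $\mathbf U=p\mathbf A^{-1}$. The distance bound follows from (7), (10) and convexity. By (11),
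$$w(\mathbf U^{-1}P')\le W_0/0.8\le W/2 .$$
Finally, the distance bound implies $\mathbb E\|\mathbf Ug\|\le2^{L+2}+1$. Hence $\|\mathbf U\|\le\sqrt{\pi/2}\,\mathbb E\|\mathbf Ug\|\le2^{L+3}$. ∎

## D Proofs for Sections 3 and 6: The Method

### D.1 Proof of Lemma 5

By Lemma 3, $\Phi(Q)$ decreases by $\mathcal O(dL)$ in total while $Q$ remains large. Each cut that leaves $Q$ large decreases it by at least $1/(20d)$. Consecutive refreshes are separated by a decrease of more than $d/k$. There are also $k\le d$ records. This proves both counts.

Fix a row $j$. Every recorded point satisfies $v_j(x_t)\le k/4$. If $v_j(x_t)>1/4$, then all later regions lie in $H_j$, so $v_j\le0$ at all later recorded points. Hence
$$v_j(\bar x)\le\frac1k\Big(\frac k4+\frac{k-1}4\Big)\le\frac12 .$$
The new slack is therefore
$$s_j'=\tfrac12\big(s_j+\tilde b_j-a_j^\top\bar x\big)=\tfrac12s_j\big(1-v_j(\bar x)\big)\ge s_j/4 .$$

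By Lemma 4 and Markov's inequality, $\operatorname{dist}(\bar x+\mathbf Ug,P)\le10\cdot2^{-20L}$ with probability at least $0.9$. On this event, every $j\in S$ satisfies
$$a_j^\top(\bar x+\mathbf Ug)\le\tilde b_j+10\cdot2^{-19L}\le\tilde b_j+s_j .$$
Equivalently, $a_j^\top(\mathbf U/2)g\le s_j'$. This is the first condition in (3).

The second condition and the norm bound follow directly from Lemma 4. Finally, $(z+\bar x)/2\in K^+$ by convexity. ∎

### D.2 Proof of Theorem 1

Condition on a sample $S$ satisfying (N). After removing duplicate rows within each worker and padding, we may assume $\log N=\mathcal O(dL)$. Requesting and downloading one row then costs $\mathcal O(dL)$ bits.

**The ideal run.** Start with any $z\in K$ and
$$\sigma=2^{6L},\qquad\mathbf T=2^{L+2}\mathbf I,\qquad P=K^+\cap\bigcap_{j\in S}H_j .$$
If $P$ is not large, declare infeasibility. Otherwise this is a state, for the following reasons.

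- All slacks are at least $2^{6L-1}$.
- With probability at least $15/16$ we have $\|g\|\le4\sqrt d$, and then $a_j^\top\mathbf Tg\le2^{2L+4}\sqrt d\le2^{6L-1}$ for all $j$.
- Since $\operatorname{diam}P\le2^{L+2}$, we have $w(\mathbf T^{-1}P)\le\sqrt d\le W$.

Run $8L$ phases, resolving all choices by fixed rules. By Lemma 5 and induction, all slacks stay at least $4^{-8L}=2^{-16L}$, and every phase returns a state or correctly declares infeasibility.

At the end, $\sigma=2^{-2L}\le\varepsilon/2$. Since $z\in K^+$ and all slacks are positive, $z$ solves (2).

This ideal run is determined by the input and $S$. In particular, it is independent of all codebooks and sketches.

**Simulating a cut.** In each phase the server draws a new codebook and new sketches, and probes the points listed in Section 6.2.

After the refresh test, Lemma 3 shows that $h=\mathbf T^{-1}(x-y)$ satisfies $\|h\|=\widetilde{\mathcal O}(d/k)$. Since $r\le k$ and $d^2\le rk^5$, there is a choice $m=\widetilde{\mathcal O}(k)$ for which Lemma 2 applies and its error bound is at most $k/16$.

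The server downloads every unrejected row with
$$v_j(y)+e_j(h)>k/8 .$$
Among the rows it holds, it selects the smallest $j$ with $v_j(x)>k/4$, if there is one.

If the ideal run makes no cut at this iteration, neither does the server. If the ideal run cuts with row $j$, then by (4) and Lemma 2 the server holds that row with probability at least $1-2\delta$, and it makes the same cut. Only this one row has to be detected. No union bound over the $M$ rows is needed, which is why no factor $\log n$ appears.

There are $\mathcal O(d^2L^2)$ iterations in total. For a small enough constant in $\delta$, the server misses a cut with probability at most $L^{-2}/3$.

**Simulating a record.** The server probes $x$ and downloads the rows whose computed violation exceeds $1/8$. These include all rows with $v_j(x)>1/4$, so it can perform the ideal update.

**Precision.** Slacks lie between $2^{-16L}$ and $2^{\mathcal O(L)}$. The probed points have norm $2^{\mathcal O(L)}$, apart from a Gaussian factor whose encoding length has expectation $\mathcal O(L)$. Rounding probes to precision $2^{-CL}$ therefore changes sketches and violations by $2^{-(C-\mathcal O(1))L}$.

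The tests above have enough margin to absorb this. In Lemma 2, popular rows have sketch distance at most $3\rho/2$ against the threshold $2\rho$, and the bound $4\rho$ becomes $5\rho$. All updates of $Q$ use exact downloaded rows, so rounding does not alter the trajectory.

**Cost.** We bound the expected cost incurred while the server follows the ideal run.

- *Probes.* Each phase uses $2m+\mathcal O(kL)=\widetilde{\mathcal O}(k)$ probes. Over all phases they cost $\widetilde{\mathcal O}(n(d+N)k)$ bits.
- *Samples.* The sample $S$ and the codebooks cost $4^r\operatorname{poly}(d,L)$ bits.
- *Rejected rows.* There are at most $3\delta M$ per phase in expectation.
- *Other downloads.* Every center satisfies the sampled rows, so by (N) at most $\eta M$ rows have $v_j(x)>0$. Any other downloaded row has a failed estimate. Thus each iteration downloads at most $(\eta+2\delta)M$ rows in expectation.

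The last two items together cost $\mathcal O(d^2L^2\cdot\delta M\cdot dL)=\mathcal O(M)$ bits in expectation.

The server aborts if the cost exceeds $3L^2$ times the sum of these bounds. By Markov's inequality, this adds at most $L^{-2}/3$ to the failure probability. Including the failure of (N) and missed cuts, the total failure probability is at most $L^{-2}$. This proves the first bound.

For the second bound, take $r=\min\{\lfloor d^{1/3}\rfloor,\lfloor\frac14\log_2n\rfloor\}$. Then $4^r\le\sqrt n$, and the additional term is at most $n$ when $n\ge(dL)^C$. ∎

### D.3 Proof of Corollary 1

On $K$ we have $|a_j^\top x|\le4^L$, so all losses lie in $[-2^{3L+1},2^{3L+1}]$. We bisect on a level $\gamma$ in this range.

For each of its rows, a worker computes the interval
$$\{s\in[-4^L,4^L]:\phi_j(s)\le\gamma\}.$$
If some interval is empty, then $\gamma$ is below the optimum, and one bit per worker reports this. Otherwise the worker rounds the endpoints outward to multiples of $2^{-3L}$. After scaling by $2^{3L}$, each interval gives two integer rows. Apply Theorem 1 with precision parameter $10L$.

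A declaration of infeasibility shows that $\gamma$ is below the optimum. A returned point $x$ has each $a_j^\top x$ within $2^{1-3L}$ of its original interval. Its losses are then at most $\gamma+\varepsilon/2$.

After at most $6L$ calls, the bisection interval has length at most $\varepsilon/2$. The point associated with its upper end has the required accuracy; for the initial upper end, take any point of $K$. The total failure probability is at most $6L/(10L)^2<0.1$.

In the interpolation regime the optimum is zero, and $f$ is at most the largest loss. ∎
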